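# The optimal number of bags for random seed stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams and Schuler (2026) showed that averaging $(4\nu^2/\epsilon^2+2/(3\epsilon))\log(2k/\delta)$ subsampled fits makes a bounded regression algorithm $(\epsilon,\delta)$-stable across random seeds at $k$ test points, where $\nu^2$ bounds the variance of one fit. We determine how many fits the best black-box procedure needs. One explicit aggregation rule replaces the term $2/(3\epsilon)$ by $1$, requires no boundedness, and is optimal up to a universal factor. A second lowers the worst-case leading constant from $1$ to $4/\pi^2$, while shifting the target by less than the standard deviation of one fit. For every variance bound, we identify the exact asymptotic constant through a variational problem for Fisher length. The matching lower bounds cover procedures that choose their seeds and bags adaptively.

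## 1. Introduction

Randomized learning algorithms make reproducibility a question of computing budget. Suppose that a sponsor and a regulator run the same analysis on the same trial data, each with their own seeds. They want their predictions to agree within $\epsilon$, except with probability $\delta$. Combining many fits achieves this, but each fit is expensive, so both parties want to know how few will do.

Theorem 1 of Williams and Schuler (2026) gives a sufficient number. If predictions lie in $[0,1]$ and have variance at most $\nu^2$ over seeds and bags, then the subbagged average is stable at $k$ test points once
$$
V\ \ge\ \Big(\frac{4\nu^2}{\epsilon^2}+\frac{2}{3\epsilon}\Big)\log\frac{2k}{\delta}. \tag{1}
$$
Ritzwoller and Romano (2023) use a similar two-run criterion to stop the averaging of sample-split statistics, and Lopes et al. (2019) measure the convergence of averaged ensembles. These works take the average as given. Stability under changes to the data is a different requirement (Soloff et al., 2024; Barber and Samworth, 2026; Sun and Melikechi, 2026), as is replicability with shared randomness (Impagliazzo et al., 2022). Robust mean estimators (Catoni, 2012; van Parys and Zwart, 2026) control the error of a single run. However, combining even an optimal one with the triangle inequality gives the leading constant $8\nu^2$, twice that in (1). We know of no earlier determination of the optimal budget.

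This paper optimizes over the whole procedure. We prove three results.

1. Two explicit rules improve (1) in finite samples. One is better for every $\nu$, $k$, $\delta$ and $\epsilon\le1/2$. The other saves a factor of more than $\pi^2/4$ when the variance is unrestricted.
2. The optimal budget is asymptotic to $4\kappa^2\epsilon^{-2}\log(k/\delta)$, for a constant $\kappa$ that we characterize. We have $\kappa<\nu$ as soon as any bias proportional to the standard deviation of one fit is allowed.
3. Uniformly in $\nu$, the optimal budget has order $1+\log(k/\delta)/\log(1+\epsilon^2/\nu^2)$.

## 2. Defining the cost of random seed stability

Fix training data $\mathcal D_n$, a test set $\mathcal T$ of size $k$, and a subsampling fraction. Let $\Omega$ be the finite set of pairs $(s,B)$ of a seed and a bag. For a regression algorithm $\mathfrak F$ and a uniformly drawn pair, write $X(x)=\mathfrak F(\mathcal D_n(B),s)(x)$. Its mean $\mu(x)$ is the infinitely subbagged prediction. Its standard deviation is denoted by $\sigma(x)$.

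A *wrapper with budget $V$* is a randomized procedure that fits $\mathfrak F$ on at most $V$ elements of $\Omega$ and returns real numbers $W(x)$, $x\in\mathcal T$. It may choose each pair in light of the data and the earlier fits. It has no other access to $\mathfrak F$.

**Definition 1.** A wrapper is *$(\epsilon,\delta)$-stable* if two independent runs $W,W'$ satisfy
$$\Pr\Big\{\max_{x\in\mathcal T}|W(x)-W'(x)|\ge\epsilon\Big\}\le\delta .$$
For $\beta\in[0,1]$, it is *$\beta$-faithful* if, for each $x\in\mathcal T$,
$$\Pr\{|W(x)-\mu(x)|>\beta\sigma(x)+2\epsilon\}\le1/4 .$$

Williams and Schuler state stability pointwise, but their proof gives this simultaneous version. Setting $k=1$ recovers the pointwise one.

Some notion of faithfulness is needed, because a constant output is perfectly stable. With $\beta=0$ the wrapper must track the subbagged prediction. With $\beta=1$ it may also be displaced by the root mean square deviation of one fit, an allowance that vanishes as the fits concentrate.

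**Definition 2.** The *optimal budget* $V^*_\beta(\epsilon,\delta,k,\nu)$ is the least positive integer $V$ with the following property. For every data set and every test set of size $k$, some wrapper with budget $V$ is $(\epsilon,\delta)$-stable and $\beta$-faithful for all $[0,1]$-valued algorithms with $\max_{x\in\mathcal T}\sigma(x)\le\nu$.

Taking $\nu=1/2$ leaves the variance unrestricted.

## 3. Aggregation and random seed stability

Combining bags by a rule other than the mean is an old idea; Bühlmann (2003) used the median. The rules below are designed for agreement between two runs.

### 3.1. Nonlinear aggregation needs fewer bags

Draw $V$ independent uniform pairs from $\Omega$, and let $X_1,\dots,X_V$ be the predictions at one test point. Independently draw $\xi>0$ with $\Pr(\xi\le t)=t^2/(1+t^2)$. Given a spacing $h\in(0,1/2]$ and functions $\Lambda_j\ge0$ that are nonincreasing in $j$, return
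$$
W=hN,\qquad N=\max\Big\{j:\prod_{v=1}^V\Lambda_j(X_v)\ge\xi\Big\}.
$$
The same fits serve all test points. We use two choices of $\Lambda_j$.

* The **cosine rule**, for predictions in $[0,1]$, takes
$$\Lambda_j(y)=\frac{\cos\{\pi(y-jh)/2\}}{\cos\{\pi(y-jh+h)/2\}},\qquad 1\le j\le\lfloor1/h\rfloor .$$
Here $\Lambda_1(1)=\infty$, and $N=0$ if no $j$ qualifies.
* The **arsinh rule** takes
$$\Lambda_j(y)=\exp\operatorname{arsinh}\{\lambda(y-jh+h/2)\},\qquad j\in\mathbb Z,\qquad \lambda=\frac{h}{\nu(4\nu^2+h^2)^{1/2}} .$$

**Lemma 1.** *For either rule and each $j$ at which $\Lambda_j$ is defined,*
$$\Pr(N\ge j)\le\tfrac12\{E\Lambda_j(X)\}^V,\qquad \Pr(N<j)\le\tfrac12[E\{1/\Lambda_j(X)\}]^V .$$

Both rules are discretized M-estimators. The first uses the tangent score of the squared cosine density, which minimizes Fisher information on an interval (Huber, 1974; Bickel, 1981). The second is of the type studied by Catoni (2012) and van Parys and Zwart (2026), and we claim no novelty for its one-run tail bound. The random threshold is in the spirit of Ramdas and Manole (2023). Rounding to promote agreement appears in Impagliazzo et al. (2022).

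**Theorem 1.** *Consider either of the following settings.*

*(i) Predictions lie in $[0,1]$ and the cosine rule is used. Put $I(h)=-2\log\cos(\pi h/2)$ and $\beta=2^{-1/2}$.*

*(ii) Predictions are real, $\max_x\sigma(x)\le\nu$, and the arsinh rule is used. Put $I(h)=\frac12\log\{1+h^2/(2\nu^2)\}$ and $\beta=0$.*

*Then, for every $V\ge1$,*
$$\Pr\Big\{\max_x|W(x)-W'(x)|>h\Big\}\le2ke^{-VI(h)},$$
$$\Pr\{|W(x)-\mu(x)|>\beta\sigma(x)+2h\text{ for some }x\}\le ke^{-VI(h)} .$$
*Consequently, if $\epsilon\le1/2$, $\delta<1$ and $V>\log(2k/\delta)/I(\epsilon)$, the rule is $(\epsilon,\delta)$-stable when $h$ solves $VI(h)=\log(2k/\delta)$. In particular, it suffices that*
$$
V\ge\frac{4}{\pi^2\epsilon^2}\log\frac{2k}\delta\quad\text{in (i)},\qquad\qquad V\ge\Big(\frac{4\nu^2}{\epsilon^2}+1\Big)\log\frac{2k}\delta\quad\text{in (ii)}.
$$

The proof bounds the product of an upward deviation probability for one run and a downward deviation probability for the other. This avoids the loss from the triangle inequality.

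A finer analysis of the average could not give these budgets. As $\delta\to0$, the average needs the leading constant $1$ in setting (i). When $\nu=\epsilon$ and $k=1$, it can need at least of order $\log(1/\delta)/\{\epsilon\log(1/\epsilon)\}$ fits, whereas (ii) uses $5\log(2/\delta)$. The Appendix verifies both claims.

### 3.2. The optimal budget

For a law $p$, let $\mu(p)$ and $\sigma(p)$ be its mean and standard deviation. A *$\nu$-path* is a Lipschitz curve $(p_t)_{0\le t\le1}$ of strictly positive probability vectors on a finite set $\mathcal A\subset[0,1]$, with $\sigma(p_t)<\nu$ for all $t$. Its Fisher length and its gap are
$$
\ell=\int_0^1\Big\{\sum_{a\in\mathcal A}\frac{\dot p_t(a)^2}{p_t(a)}\Big\}^{1/2}dt,\qquad \Delta=\mu(p_1)-\mu(p_0)-\beta\{\sigma(p_0)+\sigma(p_1)\}.
$$
Define $\kappa_\beta(\nu)=\sup\Delta/\ell$, the supremum being over all $\nu$-paths of positive length. Faithfulness forces the output to move by about $\Delta$ along the path, and $\ell$ measures how well the fits can detect that movement.

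**Theorem 2.** *Fix $\nu\in(0,1/2]$ and $\beta\in[0,1]$. Let $\epsilon\to0$ and $k/\delta\to\infty$ at any relative rates, with $\delta\le1/10$. Then*
$$
V^*_\beta(\epsilon,\delta,k,\nu)=\{4\kappa_\beta(\nu)^2+o(1)\}\,\frac{\log(k/\delta)}{\epsilon^2}.
$$
*The constant has the following properties.*

*(a) $\kappa_0(\nu)=\nu$, and $2\nu/\pi\le\kappa_\beta(\nu)<\nu$ for every $\beta>0$.*

*(b) $\kappa_\beta(\nu)/\nu\to1$ as $\nu\to0$.*

*(c) $\kappa_\beta(1/2)=\sup_{0<\phi\le\pi/2}(\sin\phi-\beta\cos\phi)/(2\phi)$, which equals $1/\pi$ when $\beta\ge2/\pi$.*

Thus the leading constant of (1) is optimal exactly when $\beta=0$. With unrestricted variance and $\beta\ge2^{-1/2}$, the cosine rule is asymptotically optimal among all wrappers. The upper bound in Theorem 2 uses a smooth function of sample moments, so the gain does not come from rounding.

The next result lets $\nu$ vary with $\epsilon$.

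**Theorem 3.** *There are absolute constants $c,c_0>0$ such that, for all $\epsilon,\delta\in(0,c_0]$, $k\ge1$, $\nu\in(0,1/2]$ and $\beta\in[0,1]$,*
$$
c\,\Gamma\le V^*_\beta(\epsilon,\delta,k,\nu)\le\Gamma+1,\qquad \Gamma=\frac{2\log(2k/\delta)}{\log\{1+\epsilon^2/(2\nu^2)\}} .
$$

The lower bounds concern guarantees that, like (1), cap the number of fits and hold for every $n$. Their proofs take $\Omega$ large, and particular algorithms may need fewer fits. For $\beta>0$ and $\nu<1/2$ we have no closed form for $\kappa_\beta(\nu)$, and the wrapper attaining it is not intended for computation.

## 4. Implications for debiased machine learning

Let $\Psi(\mathcal D_n,\eta)$ be an estimator that depends on $d$ nuisance predictions at each of the $n$ observations. Suppose that it is $L$-Lipschitz in $\|\eta\|_\infty$ on a product of closed intervals.

Following the cross-bagging scheme of Williams and Schuler, draw independent pairs until every observation has been out of bag $V$ times. For each observation and each nuisance, apply a rule of §3.1 to the first $V$ out-of-bag predictions. Then project the result onto the relevant interval.

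**Corollary 1.** *Suppose that the out-of-bag predictions lie in $[0,1]$ and have standard deviations at most $\nu$, and that $\epsilon\le L/2$. With the rule attaining the minimum below, two independent runs of $\Psi$ differ by $\epsilon$ or more with probability at most $\delta$, provided that*
$$V\ge\min\Big\{\frac{4L^2}{\pi^2\epsilon^2},\ \frac{4L^2\nu^2}{\epsilon^2}+1\Big\}\log\frac{2nd}{\delta}.$$

This guarantee is conditional on the data. It makes no claim about the sampling distribution of $\Psi$.

## 5. Numerical comparison

The table evaluates (1) and the condition $V>\log(2k/\delta)/I(\epsilon)$; no simulation is involved. The first row is the setting of the neural network experiment of Williams and Schuler.

| $\epsilon$ | $\delta$ | $k$ | $\nu$ | Bags from (1) | Bags from Theorem 1 | Rule |
|---|---|---|---|---|---|---|
| 0.1 | 0.1 | 1 | 0.5 | 320 | 121 | cosine |
| 0.01 | 0.01 | 100 | 0.5 | 99,696 | 40,136 | cosine |
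| 0.01 | 0.01 | 100 | 0.05 | 1,651 | 1,001 | arsinh |
| 0.01 | 0.01 | 100 | 0.01 | 700 | 49 | arsinh |

## Appendix. Proofs

Auxiliary symbols are local to each proof.

### Lemma 1

By monotonicity in $j$, the event $N\ge j$ is the event $\xi\le\prod_v\Lambda_j(X_v)$. Since $1+t^2\ge2t$, we have $\Pr(\xi\le t)\le t/2$ and $\Pr(\xi>t)\le1/(2t)$. Condition on the predictions and use their independence. ∎

### Theorem 1

By a union bound, it suffices to prove the two probability bounds for $k=1$. Put $q=e^{-I(h)}$. The stated budgets then follow from $-2\log\cos t>t^2$ for $0<t<\pi/2$, and $\log(1+t)>2t/(2+t)$ for $t>0$.

**Setting (i): stability.** Write $C=\cos(\pi h/2)$, $S=\sin(\pi h/2)$ and $r=\lfloor1/h\rfloor\ge2$, so that $q=C^2$. For $1\le j\le r-1$ we have $0<jh<1$ and
$$
\Lambda_{j+1}(y)=C+S\tan\frac{\pi(y-jh)}2,\qquad \frac1{\Lambda_j(y)}=C-S\tan\frac{\pi(y-jh)}2 .
$$
Both expressions are nonnegative and their product is at most $1$. This verifies monotonicity in $j$.

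Let $\psi(t)=E\tan\{\pi(X-t)/2\}$ for $0<t<1$. Lemma 1 gives
$$
\Pr(N>j)\Pr(N<j)\le\tfrac14\{C^2-S^2\psi(jh)^2\}^V\le q^V/4=:\theta. \tag{2}
$$
For all other integers $j$ the left side is zero, because $0\le N\le r$.

Let $i$ be an integer median of $N$. Put $F=\Pr(N\le i)$ and $G=\Pr(N\ge i)$, both of which lie in $[1/2,1]$. Applying (2) at $i\pm1$ gives $\Pr(N\ge i+2)\le\theta/F$ and $\Pr(N\le i-2)\le\theta/G$. If $N-N'\ge2$, then one of the following holds:

* $N'\ge i$ and $N\ge i+2$;
* $N\le i$ and $N'\le i-2$;
* $N'<i<N$.

Hence
$$\Pr(|N-N'|\ge2)\le2\theta(G/F+F/G+1)\le7\theta\le2q^V .$$

**Setting (i): accuracy.** If $X$ is constant, let $T=\mu$. Otherwise $\psi$ decreases continuously from positive to negative values, and we let $T\in(0,1)$ be its root. Since $\psi'\le-\pi/2$, in either case $\psi(t)\le-S$ for $t\ge T+h$, and $\psi(t)\ge S$ for $t\le T-h$.

Let $j$ be the least integer with $jh\ge T+h$. The event $W\ge T+2h$ implies $N\ge j+1$, which is impossible if $j\ge r$. Otherwise $E\Lambda_{j+1}(X)\le C-S^2\le C^2$, so this event has probability at most $q^V/2$. The lower tail is treated in the same way, using $1/\Lambda_j$ for the greatest $j$ with $jh\le T-h$. Thus $\Pr(|W-T|\ge2h)\le q^V$.

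It remains to show that $|T-\mu|\le2^{-1/2}\sigma$. By reflection, assume that $b=T-\mu>0$. Put $Y=X-T$, so that $-1<Y\le1-b$. For $0\le y\le1-b$, the partial fraction expansion of the tangent gives
$$
\frac2\pi\tan\frac{\pi y}2=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}\frac{y}{l^2-y^2}\le\frac y{1-y^2}=y+\frac{y}{1+y}\cdot\frac{y^2}{1-y}\le y+\frac{y^2}{2b}.
$$
The first inequality is that of Becker and Stark (1978). For $-1<y\le0$ the left side is at most $y$. Taking expectations yields $0\le-b+E(Y_+^2)/(2b)$. Since $Y_+\le|X-\mu|$, we obtain $2b^2\le\sigma^2$.

**Setting (ii).** Put $z=h^2/\nu^2$ and $u=\lambda^2\nu^2$. Then
$$u=\frac z{4+z},\qquad \lambda h=\frac z{(4+z)^{1/2}},\qquad q^2=\frac2{2+z}.$$
Define $g(t)=(1+u+\lambda^2t^2)^{1/2}-\lambda t$. This function is positive, decreasing and convex. It is also log-convex on $[0,\infty)$, because $\log g(t)=\log g(0)-\operatorname{arsinh}\{\lambda t/g(0)\}$.

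Let $\tau_j=(j-1/2)h$. The identity $e^{\operatorname{arsinh}t}=(1+t^2)^{1/2}+t$ and Jensen's inequality give
$$E\Lambda_j(X)\le g(\tau_j-\mu),\qquad E\{1/\Lambda_j(X)\}\le g(\mu-\tau_j).$$

We claim that
$$
g(h)\le g(0)g(h)\le q,\qquad g(2h)\le q\max(q,1/2). \tag{3}
$$
For the first part, $g(0)\ge1$ and
$$\frac{g(0)g(h)}q=\frac{(2+z)\{(4+2z+z^2)^{1/2}-z\}}{4+z}.$$
This ratio is at most $1$, because $(4+3z+z^2)^2-(2+z)^2(4+2z+z^2)=z^2$.

For the second part, when $w>0$ the inequality $g(2h)\le w$ is equivalent to $1+u\le w^2+4w\lambda h$. If $z\le3$, take $w=q^2$. Then
$$1+u-w^2\le u+2(1-w)\le\frac{3z}{2+z}\le\frac{8z}{(2+z)(4+z)^{1/2}}=4w\lambda h .$$
If $z\ge3$, take $w=q/2$. The stronger inequality $1+u\le4w\lambda h$ then reduces to $z^3+2z^2-12z-8\ge0$. This polynomial equals $1$ at $z=3$ and increases thereafter, which proves (3).

Choose $i$ with $\tau_i\le\mu\le\tau_{i+1}$. Put $a=\tau_{i+1}-\mu$ and $b=\mu-\tau_i$, so that $a+b=h$. Lemma 1 and the two convexity properties give
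$$\Pr(|N-i|\ge2)\le\tfrac12\{g(h+a)^V+g(h+b)^V\}\le\tfrac12\{g(h)^V+g(2h)^V\},$$
$$\Pr(N>i)\Pr(N<i)\le\tfrac14\{g(a)g(b)\}^V\le\tfrac14\{g(0)g(h)\}^V .$$
The first bound is at most $q^V$. Since $|N-i|\le1$ implies $|W-\mu|\le3h/2$, this proves accuracy.

For stability we may assume that $q^V\le1/2$, the claim being trivial otherwise. Then (3) gives $g(2h)^V\le q^V/2$. If $|N-N'|\ge2$, either some run lies at distance at least $2$ from $i$, or $\{N,N'\}=\{i-1,i+1\}$. Therefore
$$\Pr(|N-N'|\ge2)\le g(h)^V+g(2h)^V+q^V/2\le2q^V. \qquad∎$$

### Two lemmas for the lower bounds

Let $\{p_t:t\in\Theta\}$ be a finite family of laws on a finite set $\mathcal A\subset[0,1]$, each with standard deviation below $\nu$. For $\theta\in\Theta^k$, a *$\theta$-sample* is a $V\times k$ array of independent entries, those in column $j$ having law $p_{\theta_j}$.

The first lemma removes adaptivity. Isolating frequently queried locations is a device from the study of pseudodeterministic algorithms (Goldreich et al., 2013).

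**Lemma A1.** *Let $V=V^*_\beta(\epsilon,\delta,k,\nu)$ and $\delta\le1/10$. There is a randomized map $A$ from $V\times k$ arrays to $\mathbb R^k$ such that, for every $\theta\in\Theta^k$:*

*(a) independent runs on independent $\theta$-samples satisfy $\Pr(\|A-A'\|_\infty\ge\epsilon)\le2\delta$;*

*(b) every median of $A_j$ lies within $\beta\sigma(p_{\theta_j})+3\epsilon$ of $\mu(p_{\theta_j})$.*

*Proof.* Take a data set with distinct observations and $|\Omega|$ large. Every table $f:\Omega\to\mathcal A^k$ is then realized by an algorithm whose fitted functions vanish off $\mathcal T$. Take a wrapper as in Definition 2.

Given its internal randomness, let $\mathcal R\subset\Omega$ be the set of pairs that it would query under some sequence of answers in $\mathcal A^k$. Then $|\mathcal R|\le D:=V|\mathcal A|^{kV}$. Put $\tau=\delta/(2D)$ and $H=\{\omega:\Pr(\omega\in\mathcal R)>\tau\}$. Then $|H|\le D/\tau$, and for an independent copy $\mathcal R'$,
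$$\Pr(\mathcal R\cap\mathcal R'\not\subset H)\le\sum_{\omega\notin H}\Pr(\omega\in\mathcal R)^2\le\tau D=\delta/2 .$$

Form a random table as follows. On $H$ it equals a fixed element of $\mathcal A^k$. Off $H$ its values are independent with law $\bigotimes_jp_{\theta_j}$. One run on this table can be simulated from a $\theta$-sample without knowing $\theta$, by answering each new query outside $H$ with the next row. This defines $A$.

The bound on $|H|$ does not depend on $|\Omega|$. By the law of large numbers, we may therefore take $|\Omega|$ so large that, for each $\theta$, the following holds with probability at least $1-\delta/2$. Every column of the table has standard deviation at most $\nu$, and its mean and standard deviation are within $\epsilon/2$ of those of $p_{\theta_j}$.

By faithfulness, $A_j$ leaves the interval in (b) with probability at most $1/4+\delta/2<1/2$. This proves (b).

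Two runs on a common random table differ by at least $\epsilon$ with probability at most $\delta+\delta/2$. Given internal randomness with $\mathcal R\cap\mathcal R'\subset H$, they depend on disjoint sets of random entries. Their conditional law is then that of two runs on independent tables. Adding the exceptional probability $\delta/2$ proves (a). ∎

The second lemma is a truncated second moment argument of the kind used in sparse detection (Ingster and Suslina, 2003). Write $\mathcal E=\{\|A-A'\|_\infty\ge\epsilon\}$.

**Lemma A2.** *Let $\mathbb P$ be the law of two independent $\theta$-samples, together with the internal randomness of the two runs. For each $j$ in a nonempty set $J$, let $\mathbb Q_j$ alter only the law of the two $j$th columns, with likelihood ratio $R_j$. If $\mathbb Q_j(\mathcal E)\ge1/4$ and $\mathbb Q_j(R_j>K)\le1/40$ for all $j\in J$, then $K\ge|J|/(3200\delta)$.*

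*Proof.* Let $Z=|J|^{-1}\sum_{j\in J}R_j1[R_j\le K]$. Under $\mathbb P$ the summands are independent, lie in $[0,K]$, and have means at most $1$. Thus $EZ\le1$ and $\operatorname{var}Z\le K/|J|$. Since $\mathbb P(\mathcal E)\le2\delta\le1/5$, the Cauchy–Schwarz inequality gives
$$\frac9{40}\le E(Z1_{\mathcal E})\le\frac15+\Big(\frac{2\delta K}{|J|}\Big)^{1/2}. \qquad∎$$

### Theorem 2

**Properties of the constant.** Let $N=\lfloor1/(4\nu^2)\rfloor$ and $0<a<2\nu N^{-1/2}$. Consider $a$ times a binomial variable with $N$ trials and success probability $(1+\sin t)/2$, for $|t|\le\phi<\pi/2$. These laws form a $\nu$-path with length $2\phi N^{1/2}$ and gap $aN\sin\phi-\beta aN^{1/2}\cos\phi$. Letting $a$ increase to its bound gives
$$
\kappa_\beta(\nu)\ge\nu\sup_{0<\phi\le\pi/2}\frac{\sin\phi-\beta N^{-1/2}\cos\phi}{\phi}. \tag{4}
$$

Now parametrize any $\nu$-path by Fisher length. The Cauchy–Schwarz inequality gives, almost everywhere,
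$$|\dot\mu|\le\sigma,\qquad |2\sigma\dot\sigma|\le\{E(X-\mu)^4\}^{1/2}\le\sigma .$$
Hence the increase $D$ in the mean is at most $\min(1,\nu\ell)$, and $\kappa_\beta(\nu)\le\nu$. Together with (4), this proves (b) and all of (a) except the strict inequality.

For strictness, there are three cases.

* If $\sigma(p_0)\ge\nu/2$, then $\Delta\le D-\beta\nu/2\le(1-\beta\nu/2)\nu\ell$.
* If $\sigma(p_0)<\nu/2$ and $\ell\le\nu/2$, then $|\dot\sigma|\le1/2$ keeps $\sigma\le3\nu/4$. So $D\le3\nu\ell/4$.
* If $\sigma(p_0)<\nu/2$ and $\ell>\nu/2$, then $\sigma\le3\nu/4$ over the initial length $\nu/2$. So $D\le\nu\ell-\nu^2/8$, and $D\le1$ gives $D\le\nu\ell/(1+\nu^2/8)$.

Thus $\Delta/\ell$ is bounded away from $\nu$ when $\beta>0$.

For (c), take a path with $\Delta>0$ and endpoints $p,p'$, and put $\cos\phi=\sum_a\sqrt{p(a)p'(a)}$. The curve $\sqrt{p_t}$ lies on the unit sphere and has length $\ell/2$, so $\ell\ge2\phi$. Also, $D$ is at most the total variation distance, which is at most $\sin\phi$. Next,
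$$
\Big|\sum_a\{a-\mu(p)\}\sqrt{pp'}\Big|=\Big|\sum_a\{a-\mu(p)\}\sqrt p\,\big(\sqrt{p'}-\sqrt p\cos\phi\big)\Big|\le\sigma(p)\sin\phi .
$$
Exchanging $p$ and $p'$ and subtracting gives $D\cot\phi\le\sigma(p)+\sigma(p')$, an inequality of Nishiyama (2020). Therefore
$$0<\Delta\le D(1-\beta\cot\phi)\le\sin\phi-\beta\cos\phi,$$
which matches (4) at $\nu=1/2$.

Finally, $t-\sin t\le(\pi/2)(1-\cos t)$ on $[0,\pi/2]$. Putting $t=\pi/2-\phi$ gives $\sin\phi-(2/\pi)\cos\phi\le2\phi/\pi$, with equality at $\phi=\pi/2$. This completes (c).

**Lower bound.** Let $V=V^*_\beta(\epsilon,\delta,k,\nu)$. Fix $\eta\in(0,1/4)$ and a $\nu$-path with $\Delta>0$, parametrized by Fisher length on $[0,\ell]$.

The probabilities along the path are uniformly continuous and bounded away from zero. So, uniformly as $e=|t-t'|\to0$, we have $p_{t'}/p_t\to1$ and, by Minkowski's inequality, $\sum_a(p_{t'}-p_t)^2/p_t\le\{1+o(1)\}e^2$. Taylor expansion then gives, for all small $e$,
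$$
E_{p_{t'}}\log(p_{t'}/p_t)\le(1+\eta)e^2/2,\qquad E_{p_{t'}}\log^2(p_{t'}/p_t)\le2e^2. \tag{5}
$$

Set
$$r=\lfloor(1-2\eta)\Delta/\epsilon\rfloor,\qquad w=\frac{\ell}{2r},\qquad y=Vw^2,\qquad b=\lceil6y^{1/2}\rceil .$$
Divide $[0,\ell]$ into $r$ intervals of length $2w$, and let $\Theta_0$ be the set of their midpoints. Divide each interval into $b$ equal pieces. Let $\Theta$ consist of $\Theta_0$ and the endpoints of all the pieces. For small $\epsilon$, (5) applies at all distances up to $2w$.

Take $A$ from Lemma A1, and fix a median $M_j(\theta)$ of $A_j$ for each $j$ and $\theta$. With $e_j$ the $j$th unit vector, put
$$D_j(\theta)=M_j(\theta+we_j)-M_j(\theta-we_j),\qquad\theta\in\Theta_0^k .$$

We first show that $D_j(\theta)\le b\epsilon$. Moving one coordinate across one piece covers a length of at most $1/(3V^{1/2})$. By (5) and Pinsker's inequality, this changes the law of the sample by at most $1/4$ in total variation. Suppose that the two medians differed by at least $\epsilon$. Then, under either law, $\mathcal E$ would have probability at least $2\cdot\frac12\cdot\frac14>2\delta$, contradicting Lemma A1(a). Summing over the $b$ pieces proves the bound.

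Next, fix the other coordinates and sum $D_j$ over $\theta_j\in\Theta_0$. The sum telescopes, and by Lemma A1(b) it is at least $\Delta-6\epsilon$. For small $\epsilon$, the average of $D_j$ over $\Theta_0^k$ is therefore at least $(1+\eta)\epsilon$. Since $D_j\le b\epsilon$, we have $D_j\ge\epsilon$ on a fraction at least $\eta/b$ of $\Theta_0^k$. Hence some $\theta$ has
$$|J|\ge\eta k/b,\qquad J=\{j:D_j(\theta)\ge\epsilon\}.$$

For $j\in J$, let $\mathbb Q_j$ give the first run a $(\theta+we_j)$-sample and the second an independent $(\theta-we_j)$-sample. By the definition of a median, $\mathbb Q_j(\mathcal E)\ge1/4$. By (5), under $\mathbb Q_j$ the variable $\log R_j$ has mean at most $(1+\eta)y$ and variance at most $4y$. By Chebyshev's inequality, Lemma A2 applies with $\log K=(1+\eta)y+13y^{1/2}$. It gives
$$(1+\eta)y+13y^{1/2}+\log(6y^{1/2}+1)\ge\log(k/\delta)+\log(\eta/3200).$$
Thus $y\ge\{1-o(1)\}\log(k/\delta)/(1+\eta)$. Since $V=4r^2y/\ell^2$,
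$$\liminf\frac{V\epsilon^2}{\log(k/\delta)}\ge\frac{4(1-2\eta)^2}{1+\eta}\,\frac{\Delta^2}{\ell^2}.$$
Let $\eta\to0$ and take the supremum over paths.

**Upper bound.** Write $\kappa=\kappa_\beta(\nu)$, fix $\eta\in(0,1/4)$, and put $\kappa_\eta=(1+\eta)^2\kappa+3\eta$. We construct a functional $T(P)$ of laws on $[0,1]$ that is a smooth function of the expectations of finitely many bounded functions. Its centred influence function $\iota_P$ will satisfy
$$
|T(P)-\mu(P)|\le\beta\sigma(P),\qquad E_P\iota_P^2\le\kappa_\eta^2\qquad\text{whenever }\sigma(P)\le\nu. \tag{6}
$$
For $\beta=0$, take $T=\mu$. In Steps 1–3 suppose that $\beta>0$.

*Step 1: a cutoff.* The integral $\int_0^{\kappa^2}dv/v$ diverges. Hence there are $s\in(0,\kappa)$ and a smooth function $\chi:\mathbb R\to[0,1-\eta]$ with
$$\chi(v)=0\ \ (v\le s^2),\qquad\chi(v)=1-\eta\ \ (v\ge\kappa^2),\qquad|v\chi'(v)|\le\eta .$$

*Step 2: a functional on a finite grid.* Put $\kappa'=(1+\eta)\kappa$. Dividing the support of a path by $1+\eta$ shows that $\kappa_\beta\{(1+\eta)\nu\}\le\kappa'$.

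Let $U$ be the relatively open set of strictly positive laws on $\{0,1/N,\dots,1\}$ with standard deviation below $(1+\eta)\nu$. Let $d(p',p)$ be the infimum of the Fisher lengths of curves in $U$ from $p'$ to $p$, taken to be infinite if there is no such curve. As in McShane (1934), define
$$T_0(p)=\inf_{p'\in U}\{\mu(p')+\beta\sigma(p')+\kappa'd(p',p)\}.$$
Taking $p'=p$ gives $T_0\le\mu+\beta\sigma$. The definition of $\kappa_\beta$ gives $T_0\ge\mu-\beta\sigma$. Moreover, $T_0$ is $\kappa'$-Lipschitz for $d$. It is therefore locally Lipschitz in the Euclidean metric, and at almost every $p$,
$$|\nabla T_0(p)\cdot v|\le\kappa'\Big\{\sum_a\frac{v(a)^2}{p(a)}\Big\}^{1/2}\qquad\text{whenever }\sum_av(a)=0. \tag{7}$$

Given $X\sim P$, generate a grid point $Y$ as follows. With probability $1-1/N$, take a nearest grid point by a fixed convention. Otherwise, take a uniform grid point. Let $\tilde P$ be the law of $Y$; it is linear in $P$. Since $E(Y-X)^2\le2/N$, the means of $P$ and $\tilde P$ differ by at most $(2/N)^{1/2}$, and so do their standard deviations. Each entry of $\tilde P$ is at least $1/\{N(N+1)\}$. For large $N$, the laws $\tilde P$ with $\sigma(P)\le\nu$ thus lie in a compact subset of $U$.

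Extend $T_0$ by zero to the affine hull of $U$. Convolve it with a smooth probability density of small support, obtaining $T_1$. For large $N$ and sufficiently small support, every $P$ with $\sigma(P)\le\nu$ satisfies
$$|T_1(\tilde P)-\mu(P)|\le\beta\sigma(P)+\eta\beta s, \tag{8}$$
and (7) holds for $T_1$ at $\tilde P$ with constant $(1+\eta)\kappa'$.

Let $\gamma=\nabla T_1(\tilde P)$, and take $v(a)=\tilde P(a)\{\gamma(a)-E\gamma(Y)\}$ in that inequality. It follows that $\gamma(Y)$ has standard deviation at most $(1+\eta)^2\kappa$. Up to a constant, the influence function of $P\mapsto T_1(\tilde P)$ is $\iota_1(X)=E\{\gamma(Y)\mid X\}$. Its standard deviation obeys the same bound.

*Step 3: removing the discretization bias.* Define
$$T=\mu+\chi(\sigma^2)(T_1-\mu),$$
where $\mu$ and $\sigma$ are evaluated at $P$, and $T_1$ at $\tilde P$. If $\sigma\le s$, then $\chi(\sigma^2)=\chi'(\sigma^2)=0$ and (6) is immediate.

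Otherwise (8) gives $|T_1-\mu|\le(1+\eta)\beta\sigma$, and so $|T-\mu|\le\beta\sigma$. Up to a constant,
$$\iota_P(X)=(1-\chi)X+\chi\,\iota_1(X)+\chi'(\sigma^2)(T_1-\mu)(X-\mu)^2 .$$
The last term has standard deviation at most $(\eta/\sigma^2)(2\sigma)\sigma=2\eta$. The first two together have standard deviation at most
$$(1-\chi)\sigma+\chi(1+\eta)^2\kappa\le(1+\eta)^2\kappa+\eta,$$
because either $\sigma\le\kappa$ or $1-\chi=\eta$. This proves (6).

*Step 4: concentration.* At each test point return $W=T(\hat P)$, where $\hat P$ is the empirical law of $V$ independent fits. Below, $C$ denotes constants that depend only on $\nu$, $\beta$ and $\eta$. Taylor's theorem gives
$$W-T(P)=\frac1V\sum_v\iota_P(X_v)+\mathrm{Rem}.$$
Here $|\iota_P|\le C$, and $|\mathrm{Rem}|$ is at most $C$ times the largest squared error of finitely many bounded sample means. Hoeffding's inequality gives $\Pr(|\mathrm{Rem}|>\eta\epsilon)\le Ce^{-V\epsilon/C}$. Applying Bernstein's inequality to the variables $\iota_P(X_v)-\iota_P(X_v')$ yields
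$$
\Pr(|W-W'|\ge\epsilon)\le2\exp\Big\{-\frac{V(1-2\eta)^2\epsilon^2}{4\kappa_\eta^2+C\epsilon}\Big\}+Ce^{-V\epsilon/C}.
$$
The same bound holds for $\Pr\{|W-T(P)|\ge\epsilon\}$. For small $\epsilon$ and all $V$, it is at most $C\exp\{-V(1-3\eta)^2\epsilon^2/(4\kappa_\eta^2)\}$.

By a union bound and (6), the wrapper is stable and $\beta$-faithful once
$$V\ge\frac{4\kappa_\eta^2}{(1-3\eta)^2\epsilon^2}\log\frac{Ck}\delta .$$
Let $\epsilon\to0$ and $k/\delta\to\infty$, and then let $\eta\to0$. ∎

### Theorem 3

The upper bound follows from Theorem 1(ii). For the lower bound it suffices to treat $\beta=1$. By Theorem 2, there is an absolute constant $c_1\in(0,1/10]$ such that
$$V^*_1(\epsilon,\delta,k,1/2)\ge\frac{\log(2k/\delta)}{4\epsilon^2}\qquad(\epsilon,\delta\le c_1).$$
Take $c_0\le c_1/10$.

Suppose first that $\epsilon\le2c_1\nu$. Multiplying any $[0,1]$-valued algorithm by $2\nu$ gives one with standard deviation at most $\nu$. Hence
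$$V^*_1(\epsilon,\delta,k,\nu)\ge V^*_1\{\epsilon/(2\nu),\delta,k,1/2\}\ge\frac{\nu^2}{\epsilon^2}\log\frac{2k}\delta\ge\frac\Gamma8 .$$
The last step uses $\log(1+t)\ge t/2$ on $[0,1]$.

Suppose now that $\epsilon>2c_1\nu$. Put $a=10\epsilon/c_1\le1$ and $w=\nu^2/a^2$. Then $a\ge100\epsilon$, $a>20\nu$ and $w<1/400$. Let $p_0$ and $p_1$ be the laws on $\{0,a\}$ that put masses $w$ and $1-w$, respectively, on $a$. Both have standard deviation below $\nu$. By Lemma A1, switching column $j$ from $p_0$ to $p_1$ raises the median of $A_j$ by at least $a(1-2w)-2\nu-6\epsilon\ge\epsilon$.

Apply Lemma A2 with $\theta=0$ and $J=\{1,\dots,k\}$, where $\mathbb Q_j$ switches column $j$ of the first sample only. Then $\mathbb Q_j(\mathcal E)\ge1/4$ and $R_j\le w^{-V}$. For sufficiently small $c_0$, it follows that
$$V\log\frac{a^2}{\nu^2}\ge\log\frac k{3200\delta}\ge\frac12\log\frac{2k}\delta .$$
Since $\epsilon/\nu>2c_1$, the factor $\log(a^2/\nu^2)$ is at most an absolute multiple of $\log\{1+\epsilon^2/(2\nu^2)\}$. ∎

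### Corollary 1

For each observation, the first $V$ pairs whose bags omit it are independent and uniform among such pairs. The one-point bound in Theorem 1 therefore applies to each of the $nd$ predictions, with tolerance $\epsilon/L$ and failure probability $\delta/(nd)$. The union bound needs no independence between these predictions. Projection onto an interval does not increase distances, and the Lipschitz condition completes the proof. ∎

### Miscellaneous results

We verify the two claims about the average made in §3.1, taking $k=1$.

Suppose that predictions equal $0$ or $1$ with equal probability. The difference of two independent averages is distributed as $\mathrm{Bin}(2V,1/2)/V-1$. By Cramér's theorem, the probability that its absolute value reaches $\epsilon$ decays in $V$ with exponent
$$(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)=\epsilon^2+O(\epsilon^4).$$
The exponent of the cosine rule exceeds $\pi^2\epsilon^2/4$ for every $[0,1]$-valued algorithm.

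Suppose instead that predictions equal $1$ with probability $\epsilon^2$ and $0$ otherwise, so that $\sigma<\epsilon$. The averages differ by at least $\epsilon$ if the first $\lceil V\epsilon\rceil$ fits of one run equal $1$ and all fits of the other equal $0$. Stability thus requires $\delta\ge\epsilon^{2\lceil V\epsilon\rceil}(1-\epsilon^2)^V$. For $\epsilon\le1/2$ this gives
$$V\ge\frac{\log(\epsilon^2/\delta)}{2\epsilon\log(1/\epsilon)+2\epsilon^2}. \qquad∎$$
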